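# Lipschitz-regularized gradient flows in high dimension: ballistic transport and the sharp Fokker–Planck limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of the Lipschitz-regularized Kullback–Leibler divergence moves particles at speed at most $L$, and it formally becomes the Fokker–Planck flow as $L\to\infty$. We determine how large $L$ must be relative to the dimension $d$, and what the flow does when $L$ is smaller. For smooth targets and possibly singular sources, the two flows differ by $O(d/L)$ in the 1-Wasserstein metric, which is sharp in both parameters. For strongly log-concave targets and concentrated sources, we describe the entire evolution with an error $o(L)$ that is uniform in the dimension. Particles travel along almost straight lines until their law has completed one large Jordan–Kinderlehrer–Otto step, and afterwards their law follows the Fokker–Planck equation.

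## 1 Introduction and main results

Gu, Birmpa, Pantazis, Rey-Bellet and Katsoulakis [1] built generative particle algorithms from a gradient flow whose discriminator is constrained to be $L$-Lipschitz. They interpret this flow as a Fokker–Planck equation with a speed limit, and they recover the classical equation formally as $L\to\infty$. In applications, however, $L$ is moderate and the dimension is large: their image experiments use $L=5$ and $d=784$. We study how these two parameters compete.

**Lipschitz-regularized divergences.** Let $\mathcal P_k$ denote the probability measures on $\mathbb R^d$ with finite $k$-th moment, $W_k$ the Wasserstein metrics, and $\Gamma_L$ the $L$-Lipschitz functions. For a target $Q$, write $F(\nu)=D_{\rm KL}(\nu\|Q)$. The divergence introduced in [2, 3] is

$$D(P)=\inf_{\gamma}\{L\,W_1(P,\gamma)+F(\gamma)\}=\sup_{\phi\in\Gamma_L}\Big\{\int\phi\,dP-\log\int e^{\phi}\,dQ\Big\}.\tag{1}$$

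**Gradient flows with a speed limit.** If $\phi_t$ is the optimal discriminator in (1) for $P_t$, the flow of [1] is

$$\partial_tP_t+\operatorname{div}(P_tv_t)=0,\qquad v_t=-\nabla\phi_t.\tag{2}$$

For $Q=e^{-V}dx$, the gradient flow of $F$ itself is the Fokker–Planck (FP) flow [4]. We denote it by $S_tP_0$, where $S_t$ is the semigroup generated by $\mathcal A=\Delta-\nabla V\cdot\nabla$, acting on functions and, by duality, on measures. Our question is the following.

> *How large must $L$ be, compared with the dimension, for (2) to follow the FP flow? What does it follow otherwise?*

**Main contributions.** Our results hold for every solution of (2), in a sense for which we prove existence in Section 2.

1. *The sharp Fokker–Planck limit.* In Section 3 we prove $W_1(P_t,S_tP_0)=O(d/L)$ for sources with potential energy of order $d$. The source may be singular and $V$ need not be convex. The bound is uniform in time when $V$ is strongly convex. In general no evolution with speed at most $L$ can achieve a better order.

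2. *Ballistic transport followed by diffusion.* Let $V$ be strongly convex, and let $P_0$ satisfy Talagrand's inequality, as Gaussians and the uniform law on a cube do. In Section 4 we show that the flow first travels at full speed to
$$g=\operatorname*{argmin}_{\nu}\{L\,W_2(P_0,\nu)+F(\nu)\},$$
and then follows the FP flow started at $g$. The error is $o(L)$, uniformly in $d$. The point $g$ is determined by $W_2$, although (1) involves only $W_1$.

3. *A transition at $L\asymp\sqrt d$.* Suppose that source and target are at distance of order $\sqrt d$. On that scale, the flow is the FP flow when $L\gg\sqrt d$ and is straight-line transport when $L\ll\sqrt d$. At $L\asymp\sqrt d$ both phases can be macroscopic.

**Related work.** Convergence of the divergence (1) to $F$ was proved in [2, 3]. Later work treats its first variation and sample complexity for general targets [5], and finite-horizon flows that use it as a terminal cost [6]. To our knowledge, the limit $L\to\infty$ of the dynamics has appeared only as the formal calculation in [1]. Particle descent along $W_1$ potentials is studied in [7, 8]. The closest analogues of our first result concern other equations: the limit of the relativistic heat equation at infinite speed of light [9], and particle schemes for the $W_2$ Moreau envelope of the entropy [10].

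Our Lyapunov functionals follow the relative entropy method [11]. We also borrow the entropy mollified by an exponential kernel [12], the test functions $\log h$ with $\mathcal Ah/h$ bounded above from Donsker–Varadhan theory [13], an integration by parts controlling $\nabla V$ [14], and Marton's use of transport inequalities for conditional laws [15].

## 2 Lipschitz-regularized flows from singular sources

Throughout, $P_0\in\mathcal P_2$ and $Q=e^{-V}dx\in\mathcal P_1$, where $V$ is smooth and

$$\lambda\,\mathrm{Id}\preceq\nabla^2V\preceq\beta\,\mathrm{Id},\qquad|\lambda|\le\beta.$$

The upper bound and the integrability of $e^{-V}$ imply $\inf V>-\infty$. By (1), $D$ is $L$-Lipschitz with respect to $W_1$.

We use the following result of [2, 3]. For $P\in\mathcal P_1$, the infimum in (1) has a unique minimizer $\gamma$, which we call the *proximal point* of $P$. There is $\phi\in\Gamma_L$ with

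$$\gamma=e^\phi Q,\qquad\int\phi\,d(P-\gamma)=L\,W_1(P,\gamma),\qquad D(P)=\int\phi\,dP.\tag{3}$$

An *optimal pair* for $P$ consists of random vectors $X\sim P$ and $Y\sim\gamma$ with $\mathbb E|X-Y|=W_1(P,\gamma)$. Almost surely, $\phi(X)-\phi(Y)=L|X-Y|$ and $\phi$ is differentiable at $Y$. Hence $a:=\nabla\phi(Y)$ satisfies

$$a=L\,\frac{X-Y}{|X-Y|}\quad\text{on }\{X\ne Y\}.\tag{4}$$

Likewise, $\nabla\phi(X)=a$ whenever $\phi$ is differentiable at $X$. The following quantities depend only on $P$:

$$w=\mathbb E|X-Y|,\qquad I=\mathbb E|a|^2,\qquad m=\mathbb P(|a|=L).$$

By (4), $\mathbb P(X\ne Y)\le m$. A subscript $t$ means that $P=P_t$.

**Definition.** A *solution* of (2) is a narrowly continuous curve that solves the continuity equation with a Borel field $|v_t|\le L$, such that for almost every $t$ some optimal pair for $P_t$ satisfies $v_t(X)=-a$.

If $P_t$ has a density, this condition says exactly that $v_t=-\nabla\phi_t$. In all cases, $m_t$ is the fraction of the mass that moves at the speed limit.

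**Theorem 1 (Existence and dissipation).** *There is a solution starting from every $P_0\in\mathcal P_2$. Every solution is the law of a process $X_t$ with $L$-Lipschitz paths and $\dot X_t=v_t(X_t)$. For almost every $t$,*

$$\frac d{dt}D(P_t)=-I_t\le-L^2m_t.\tag{5}$$

The proof is given in SM1.

**The Fokker–Planck semigroup.** We use the Bakry–Émery bounds [17]

$$|\nabla S_t\psi|\le e^{-\lambda t}S_t|\nabla\psi|,\qquad\Big(2\int_0^te^{2\lambda u}du\Big)|\nabla S_t\psi|^2\le S_t(\psi^2).\tag{6}$$

When $\lambda>0$, we also use the Talagrand, logarithmic Sobolev and smoothing inequalities [16, 17]

$$\lambda^2W_2^2(\nu,Q)\le2\lambda F(\nu)\le\int\Big|\nabla\log\frac{d\nu}{dQ}\Big|^2d\nu,\qquad F(S_t\nu)\le\frac{W_2^2(\nu,Q)}{2t}.\tag{7}$$

The next lemma is proved in SM2.

**Lemma 1.** *There is a universal constant $C$ such that every $\psi\in\Gamma_1$ satisfies the Hilbert–Schmidt bound*
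$$\|\nabla^2S_t\psi\|_{\rm HS}\le Ce^{-\lambda t}\big(t^{-1/2}+\beta^{1/2}\big).$$

**The Fokker–Planck defect.** The density $e^{\phi-V}$ of $\gamma$ belongs to $W^{1,1}(\mathbb R^d)$. Therefore, for bounded Lipschitz vector fields $\xi$,

$$\mathbb E\big[\operatorname{div}\xi(Y)+(a-\nabla V(Y))\cdot\xi(Y)\big]=0.\tag{8}$$

For $\psi\in C^2$ with bounded first and second derivatives, define

$$\mathcal E(\psi)=\mathbb E\big[\mathcal A\psi(X)+a\cdot\nabla\psi(X)\big].$$

Subtracting (8) with $\xi=\nabla\psi$ gives

$$\mathcal E(\psi)=\mathbb E\big[\mathcal A\psi(X)-\mathcal A\psi(Y)+a\cdot(\nabla\psi(X)-\nabla\psi(Y))\big].\tag{9}$$

In particular, only particles at the speed limit contribute to $\mathcal E$. For Lipschitz $\psi$, differentiating $\mathbb E\,S_{T-t}\psi(X_t)$ gives

$$\int\psi\,dP_T-\int S_{T-t_0}\psi\,dP_{t_0}=-\int_{t_0}^T\mathcal E_t(S_{T-t}\psi)\,dt.\tag{10}$$

Lemma 1 supplies the required integrability near $t=T$.

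## 3 The sharp Fokker–Planck limit

In this section $C$ denotes universal constants.

**Theorem 2 (Convergence rate).** *Let $L^2\ge\beta d$ and $K=d+\int(V-\inf V)\,dP_0$. Every solution of (2) has the following properties.*

*(a) For all $t\ge0$,*
$$W_1(P_t,S_tP_0)\le Ce^{2\beta t}\,\frac KL.$$

*(b) If $\lambda>0$, then*
$$\sup_{t\ge0}W_1(P_t,S_tP_0)\le C\,\frac\beta\lambda\,\frac{d+\beta W_2^2(P_0,Q)}L.$$

*(c) If $Q=\mathcal N(0,\mathrm{Id})$ and $P_0=\delta_0$, then*
$$\frac d{8L}\le\sup_{t\ge0}W_1(P_t,S_tP_0)\le\frac{Cd}L.$$

The proof uses two lemmas. The first bounds the defect.

**Lemma 2.** *If $|\nabla\psi|\le A$ and $|\Delta\psi|\le B$, then*
$$|\mathcal E(\psi)|\le(2B+6AL)\,m+A\beta\Big(\frac d{2L}+w\Big).$$

*Proof.* The map $\Theta_n(z)=\min\{(|z|-L)_+,n\}\,z/|z|$ is bounded and 1-Lipschitz. Apply (8) to $\xi=\Theta_n(\nabla V)$, whose divergence is at most $\beta d$. Using $|a|\le L$ and letting $n\to\infty$, we obtain

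$$\mathbb E\,(|\nabla V(Y)|-L)_+^2\le\beta d.$$

The integrand in (9) vanishes on $\{X=Y\}$. Elsewhere its absolute value is at most

$$2B+A\big(2L+2|\nabla V(Y)|+\beta|X-Y|\big).$$

The claim follows from $2|\nabla V|\le4L+(|\nabla V|-L)_+^2/(2L)$. ∎

The second lemma bounds the time spent at the speed limit. The dissipation identity (5) alone is insufficient, because $D(P_0)\to\infty$ as $L\to\infty$ when $P_0$ is singular. We remove the divergent part by subtracting a mollified entropy.

**Lemma 3.** *If $L^2\ge\beta d$, then*
$$\int_0^\infty e^{-\beta t}m_t\,dt\le\frac{CK}{L^2},\qquad w_t\le\frac{CKe^{\beta t}}L.$$

*Proof.* Put $\eta=L/20$. Let $Z$ be an independent random vector with density $G\propto e^{-\eta|z|}$, so that $\mathbb E|Z|=d/\eta$ and $\mathbb E|Z|^2=d(d+1)/\eta^2$. For $P\in\mathcal P_2$, define

$$\mu=G*P,\qquad\Psi=G*\log\mu,\qquad H(P)=\int\mu\log\mu\,dx=\int\Psi\,dP,$$

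and set $R(P)=D(P)-H(P)-\inf V$.

The function $\log\mu$ is $\eta$-Lipschitz and $\|\nabla G\|_{L^1}=\eta$. Hence $\Psi\in C^2$ has bounded Hessian, $|\nabla\Psi|\le\eta$ and $|\Delta\Psi|\le\eta^2$.

*Bounds on $R$.* Jensen's inequality gives $\int e^\Psi dx\le1$, so $F(\gamma)\ge\int\Psi\,d\gamma+\inf V$. Using also $\mu$ as a competitor in (1), we obtain

$$(L-\eta)\,w\le R(P)\le L\,\mathbb E|Z|+\frac\beta2\mathbb E|Z|^2+\int(V-\inf V)\,dP.\tag{11}$$

In particular, $R(P_0)\le CK$.

*The derivative of $R$.* Gibbs' inequality gives $H(P')\ge\int\Psi\,dP'$, with equality at $P'=P$. It follows that $H$ is $\eta$-Lipschitz for $W_1$, and that $\frac d{dt}H(P_t)=-\mathbb E[a\cdot b]$ for almost every $t$, where $b=\nabla\Psi(X)$. Together with (5), this gives

$$\frac d{dt}R(P_t)=-\mathbb E|a-b|^2-\mathcal E(\Psi)+\int\big(\mathcal A\Psi+|\nabla\Psi|^2\big)\,dP_t.\tag{12}$$

By the symmetry of $G$ and Jensen's inequality,

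$$\int\Delta\Psi\,dP=-\int|\nabla\log\mu|^2\mu\,dx\le-\int|\nabla\Psi|^2dP.$$

Moreover,

$$\int\nabla V\cdot\nabla\Psi\,dP=\mathbb E\big[\nabla V(X)\cdot\nabla\log\mu(X+Z)\big]\ge-\int\mu\,\Delta V\,dx-\beta\eta\,\mathbb E|Z|\ge-2\beta d.$$

The last term of (12) is therefore at most $2\beta d$, and the first is at most $-(L-\eta)^2m_t$. We bound the middle term by Lemma 2 and (11). Since $(L-\eta)^2-2\eta^2-6\eta L\ge L^2/2$, we obtain

$$\frac d{dt}R(P_t)\le-\tfrac12L^2m_t+\beta\big(3d+R(P_t)\big).$$

Integrating the derivative of $e^{-\beta t}(3d+R(P_t))$ and using (11) proves both claims. ∎

*Proof of Theorem 2.* Combining (10) with Lemmas 1 and 2, and using $\sqrt{\beta d}\le L$, gives

$$W_1(P_T,S_TP_0)\le C\int_0^Te^{-\lambda(T-t)}\Big[\Big(L+\sqrt{\frac d{T-t}}\Big)m_t+\frac{\beta d}L+\beta w_t\Big]dt.\tag{13}$$

For any measurable function $0\le n_t\le1$, rearrangement gives

$$\int_0^T\frac{n_t}{\sqrt{T-t}}\,dt\le2\Big(\int_0^Tn_t\,dt\Big)^{1/2}.\tag{14}$$

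(a) Use $e^{-\lambda(T-t)}\le e^{\beta T}e^{-\beta t}$, Lemma 3, and (14) with $n_t=e^{-\beta t}m_t$. The right side of (13) is then at most $Ce^{\beta T}(1+\beta T)K/L$.

(b) Put $K'=d+\beta W_2^2(P_0,Q)$ and $U=V-\inf V$. The inequality $|\nabla V|^2\le2\beta U$ gives $U(x)\le2U(y)+\beta|x-y|^2$. If $x_*$ minimizes $V$, convexity gives $\int U\,dQ\le\int(x-x_*)\cdot\nabla V\,dQ=d$. Hence $K\le3K'$. By (1), part (a) and (7),

$$D(P_{1/\beta})\le L\,W_1(P_{1/\beta},S_{1/\beta}P_0)+F(S_{1/\beta}P_0)\le CK'.$$

We use Lemma 3 up to time $1/\beta$, and afterwards (5) and $Lw_t\le D(P_t)$. This gives $\int_0^\infty m_t\,dt\le CK'/L^2$ and $\sup_tw_t\le CK'/L$. Substitution into (13) and (14) proves (b).

(c) The upper bound is (b). For $t\le1$, the measure $S_t\delta_0=\mathcal N(0,(1-e^{-2t})\mathrm{Id})$ has first absolute moment at least $\sqrt{dt/2}$. On the other hand, $P_t$ is supported in the ball of radius $Lt$. Their distance is therefore at least $\sqrt{dt/2}-Lt$, which equals $d/(8L)$ at $t=d/(8L^2)$. This argument uses only the speed limit. ∎

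## 4 Ballistic transport followed by diffusion

We now assume $\lambda>0$. After rescaling space, time and $L$, we may take $\lambda=1$. We also assume that the source satisfies Talagrand's inequality

$$W_2^2(\nu,P_0)\le2\sigma^2D_{\rm KL}(\nu\|P_0)\quad\text{for all }\nu.\tag{15}$$

This holds, with $\sigma$ independent of $d$, for point masses, Gaussians with bounded covariance, and the uniform law on $[0,1]^d$. It implies that 1-Lipschitz functions have variance at most $\sigma^2$ [17]. In this section, $C$ depends only on $\beta$ and $\sigma$.

By lower semicontinuity and tightness, $L\,W_2(P_0,\cdot)+F$ has a minimizer $g$. Denote the minimum by $D_*$ and put

$$t_*=W_2(P_0,g)/L,\qquad\text{so that}\qquad D(P_0)\le D_*=L^2t_*+F(g).$$

Along generalized geodesics with base $P_0$, the functional $F$ is 1-convex [16, Sections 9.2–9.3]. The term $W_2(P_0,\cdot)$ lies below its chord by Minkowski's inequality. Consequently $g$ is unique, and

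$$L\,W_2(P_0,\nu)+F(\nu)\ge D_*+\tfrac12W_2^2(\nu,g).\tag{16}$$

**Theorem 3 (Dimension-free description of the flow).** *Let $L\ge3$. Every solution of (2) has the following properties.*

*(a) For $0\le t\le t_*$,*
$$W_2(\gamma_t,g)\le\frac{CL}{\sqrt{\log L}},\qquad W_1(P_t,g)\le L(t_*-t)+\frac{CL}{\sqrt{\log L}}.$$
*The paths, whose lengths on $[0,t_*]$ are at most $Lt_*$, satisfy*
$$\mathbb E|X_{t_*}-X_0|\ge Lt_*-\frac{CL}{\log L}.$$

*(b) For all $t\ge t_*$,*
$$W_1(P_t,S_{t-t_*}g)\le\frac{CL}{(\log L)^{1/8}}.$$

**Remark 1 (One implicit step).** If $t_*>0$, then $Lr\le r^2/(2t_*)+L^2t_*/2$, with equality at $r=Lt_*$. Hence

$$g=\operatorname*{argmin}_\nu\Big\{F(\nu)+\frac{W_2^2(P_0,\nu)}{2t_*}\Big\}.$$

Thus the first phase performs one step of the scheme of [4], and the step size equals the duration of the phase. For example, let $P_0=\delta_0$, $Q=\mathcal N(0,\mathrm{Id})$ and $L=\ell\sqrt d$. Then $g=\mathcal N(0,r^2\mathrm{Id})$, where $1/r-r=\ell$, and $t_*=r/\ell$.

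The proof uses two further lemmas. The first transfers (16) from $W_2$ to $W_1$. It applies to every proximal point with Lipschitz parameter at most $L$, since (7) gives

$$W_2^2(\gamma,Q)\le2F(\gamma)\le I\le L^2.\tag{17}$$

**Lemma 4.** *Let $Y\sim\nu$, where $W_2(\nu,Q)\le L$. Let $E$ be an event of positive probability, and let $\nu^E$ be the law of $Y$ given $E$. Then*
$$\tfrac12\mathbb P(E)\,W_2^2(\nu^E,g)\le L\,W_1(P_0,\nu)+F(\nu)-D_*+CL\log L.$$

*Proof.* Enlarge the probability space to carry $X\sim P_0$ with $\mathbb E|X-Y|=W_1(P_0,\nu)$. Then $|X-Y|=k(X)-k(Y)$ for a Kantorovich potential $k\in\Gamma_1$. The variance bounds for $P_0$ and $Q$ give

$$\mathbb E\,\Big||X-Y|-\int k\,d(P_0-Q)\Big|\le\sigma+1+L.$$

By comparison with a two-sided geometric law, the discrete variable $N=(\lfloor|X-Y|\rfloor,\mathbf 1_E)$ has Shannon entropy $\mathsf H\le C\log L$.

Let $p_n=\mathbb P(N=n)$, and let $P^n$ and $\nu^n$ be the conditional laws of $X$ and $Y$. Their densities with respect to $P_0$ and $\nu$ are at most $1/p_n$. Therefore

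$$\sum_np_nF(\nu^n)=F(\nu)+\sum_np_nD_{\rm KL}(\nu^n\|\nu)\le F(\nu)+\mathsf H.$$

By (15), $W_2(P_0,P^n)\le\sigma\sqrt{2\log(1/p_n)}$. By the definition of $N$,

$$W_2(P^n,\nu^n)\le\mathbb E\big[|X-Y|\,\big|\,N=n\big]+1.$$

Hence $\sum_np_nW_2(P_0,\nu^n)\le W_1(P_0,\nu)+1+\sigma\sqrt{2\mathsf H}$.

Now apply (16) to each $\nu^n$ and average. Since $W_2^2(\cdot,g)$ is convex under mixtures, $\sum_np_nW_2^2(\nu^n,g)\ge\mathbb P(E)W_2^2(\nu^E,g)$. ∎

The second lemma will rule out another ballistic phase. Its main ingredient is that (8) remains approximately true after restriction to the pairs with $|X-Y|>\delta$, where

$$\delta=L^{-2/3}.$$

We also need a simple bound. By (8), $\frac d{du}\int S_u\psi\,d\gamma=-\mathbb E[a\cdot\nabla S_u\psi(Y)]$, so every proximal point satisfies

$$W_1(\gamma,S_u\gamma)\le Lu.\tag{18}$$

**Lemma 5.** *Let $0<s<1$ and $f\in\Gamma_{(1-s)L}$, with $\int e^fdQ=1$. There is a smooth $\Psi\in\Gamma_{(1-s)L}$ with $\int e^\Psi dQ\le1$ such that, for every $P\in\mathcal P_1$ and every optimal pair for $P$,*

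$$\int\Psi\,d\gamma\ge\int f\,d\gamma-2L,\tag{19}$$

$$\mathbb E\big[a\cdot\nabla\Psi(X)-|a|^2\big]\le CL^{11/6}-sL^2\,\mathbb P(|X-Y|>\delta).\tag{20}$$

*Proof. Construction.* Define

$$h=\int_0^\infty Le^{-Lu}S_ue^f\,du,\qquad\Psi=S_{1/L}\log h.$$

By (6), $\log S_ue^f$, $\log h$ and $\Psi$ belong to $\Gamma_{(1-s)L}$. Jensen's inequality gives

$$\int e^\Psi dQ\le\int h\,dQ=1,\qquad\Psi\ge\int_0^\infty Le^{-Lu}S_{u+1/L}f\,du.$$

Thus (19) follows from (18).

The resolvent equation $\mathcal Ah=L(h-e^f)$ shows that $h\in C^2$ and $\mathcal A\log h+|\nabla\log h|^2\le L$. These functions grow at most exponentially and the kernel of $S_t$ has Gaussian tails, so we may commute $\mathcal A$ with $S_{1/L}$. Then (6) and Lemma 1 give

$$\mathcal A\Psi+|\nabla\Psi|^2\le L,\qquad\|\nabla^2\Psi\|_{\rm HS}\le B:=CL^{3/2}.\tag{21}$$

*Localized integration by parts.* Put

$$E=\{|X-Y|>\delta\},\qquad b=\nabla\Psi(Y),\qquad J=\mathcal A\Psi(Y)+a\cdot b.$$

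By (8), $\mathbb EJ=0$. On $E$, equation (4) gives, for every $z\in\mathbb R^d$,

$$\phi(Y+z)\ge\phi(X)-L|X-Y-z|\ge\phi(Y)+a\cdot z-\frac{L|z|^2}{2\delta}.\tag{22}$$

Set $M^2=(L/\delta+\beta)L^2+B^2$ and $\epsilon=1/(2M)$, so that $M\le CL^{11/6}$. Since $\epsilon B\le1/2$, the map $y\mapsto y+\epsilon\nabla\Psi(y)$ is a diffeomorphism. Changing variables in $\int e^{\phi-V}dy=1$ gives $\mathbb Ee^\Xi=1$, where

$$\Xi=(\phi-V)(Y+\epsilon b)-(\phi-V)(Y)+\log\det\big(\mathrm{Id}+\epsilon\nabla^2\Psi(Y)\big).$$

Use (22), the upper bound on $\nabla^2V$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. They show that $\Xi\ge\epsilon J-\epsilon^2M^2$ on $E$. Since $\mathbb E[\Xi\mathbf 1_E]\le\mathbb Ee^\Xi=1$, we conclude that

$$-\mathbb E[J\mathbf 1_{E^c}]=\mathbb E[J\mathbf 1_E]\le\epsilon^{-1}+\epsilon M^2\le CL^{11/6}.\tag{23}$$

*Proof of (20).* On $E$ we have $|a|=L$, so the integrand in (20) is at most $-sL^2$. On $E^c$, the inequalities $|a-b|^2\ge0$ and (21) bound it by

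$$L\delta B+a\cdot b-|a|^2\le L\delta B+|b|^2-a\cdot b\le L\delta B+L-J.$$

Since $L\delta B\le CL^{11/6}$, the claim follows from (23). ∎

*Proof of Theorem 3.* Put $s=(\log L)^{-1/4}$, which lies in $(0,1)$.

**Step 1: the ballistic phase.** Let $z(t)=D(P_t)-D(P_0)+L^2t$. By (5), $z'=L^2-I_t\in[0,L^2]$. The speed limit gives

$$L\,W_1(P_0,\gamma_t)+F(\gamma_t)\le L^2t+D(P_t)\le D_*+z(t).\tag{24}$$

Fix $t<t_*$, and complete $X_t$ to an optimal pair $(X_t,Y)$. Put $E=\{X_t=Y\}$ and $p=\mathbb P(E)$. By (4), $L^2-I_t\le L^2p$.

On $E$ we have $|Y-X_0|\le Lt$. If $p>0$, apply (15) to the law of $X_0$ given $E$. The triangle inequality then gives

$$L(t_*-t)\le W_2(\gamma_t^E,g)+\sigma\sqrt{2\log(1/p)}.$$

Square this, multiply by $p$, and use Lemma 4 and (24). For almost every $t<t_*$, we obtain

$$(t_*-t)^2z'(t)\le4z(t)+CL\log L.$$

Gronwall's inequality yields $z(t)\le CL(\log L)\,e^{4/(t_*-t)}$. We use this bound up to time $(t_*-8/\log L)_+$, and $z'\le L^2$ afterwards. This gives

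$$z(t_*)\le CL^{3/2}\log L+\frac{8L^2}{\log L}\le Cs^4L^2.\tag{25}$$

Lemma 4, with $E$ the whole space, now gives $W_2(\gamma_t,g)\le Cs^2L$ for $t\le t_*$. Minimality of $g$ implies $F(\gamma_t)\ge F(g)-L\,W_2(\gamma_t,g)$. Therefore

$$Lw_t=D(P_t)-F(\gamma_t)\le L^2(t_*-t)+Cs^2L^2.\tag{26}$$

These estimates prove the two distance bounds in (a). The bound on the paths follows from (25) and

$$L\,\mathbb E|X_{t_*}-X_0|\ge D(P_0)-D(P_{t_*})=L^2t_*-z(t_*).$$

**Step 2: there is no second ballistic phase.** Let $f$ be the discriminator (3) of $g$ for the smaller Lipschitz constant $(1-s)L$. Put $\nu=e^fQ$ and $W=W_2(\nu,g)$. Lemma 4 and $W_1(P_0,\nu)\le Lt_*+W_1(g,\nu)$ give

$$\begin{aligned}\int f\,dg&=(1-s)L\,W_1(g,\nu)+F(\nu)\\&\ge F(g)+\tfrac12W^2-sLW-CL\log L\ \ge\ F(g)-Cs^2L^2.\end{aligned}\tag{27}$$

Take $\Psi$ from Lemma 5, and put $R(t)=D(P_t)-\int\Psi\,dP_t$. Since $F(\gamma_t)\ge\int\Psi\,d\gamma_t$, we have

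$$R(t)\ge sL\,w_t.$$

By Step 1, the measures $P_{t_*}$, $\gamma_{t_*}$ and $g$ lie within $Cs^2L$ of each other in $W_1$, and $D(P_{t_*})\le F(g)+z(t_*)$. Hence (19) and (27) give $R(t_*)\le Cs^2L^2$.

For almost every $t$, the derivative $R'(t)$ is the left side of (20). Let $t_1=t_*+\log L$. On $[t_*,t_1]$, define

$$n_t=\frac{CL^{11/6}-R'(t)}{sL^2},$$

with the constant from (20). Then $n_t\ge\mathbb P(|X-Y|>\delta)$ for the pair at time $t$. Since $L^{11/6}\log L\le Cs^2L^2$, integration gives $w_t\le CsL$ on this interval and $\int_{t_*}^{t_1}n_t\,dt\le Cs$.

By (5) and (17),

$$\frac d{dt}D(P_t)\le-2F(\gamma_t)=-2D(P_t)+2Lw_t.$$

Also, $D(P_{t_*})\le CL^2$ by (17) and (26). Hence $D(P_{t_1})\le CsL^2$. For $t>t_1$, we set $n_t=m_t$ and use (5) and $Lw_t\le D(P_t)$. Altogether, for $t\ge t_*$,

$$w_t\le CsL,\qquad\mathbb P(|X-Y|>\delta)\le n_t\ \text{ for a.e. }t,\qquad\int_{t_*}^\infty n_t\,dt\le Cs.\tag{28}$$

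**Step 3: the diffusive phase.** Fix $T\ge t_*$ and $\psi\in\Gamma_1$. Put

$$\tau=\sqrt s,\qquad\bar\psi=\frac1\tau\int_\tau^{2\tau}S_u\psi\,du,\qquad\psi_t=S_{T-t}\bar\psi.$$

The time average satisfies $\mathcal A\bar\psi=(S_{2\tau}\psi-S_\tau\psi)/\tau$. Therefore (6) and Lemma 1 give the dimension-free bounds

$$|\nabla\psi_t|\le e^{-(T-t)},\qquad\|\nabla^2\psi_t\|_{\rm HS}\le\frac{Ce^{-(T-t)}}{\sqrt\tau},\qquad|\nabla\mathcal A\psi_t|\le\frac{2e^{-(T-t)}}\tau.$$

Split the last term of (9) according to whether $|X-Y|>\delta$. This gives

$$|\mathcal E_t(\psi_t)|\le Ce^{-(T-t)}\Big(\frac{w_t}\tau+Ln_t+\frac{L\delta}{\sqrt\tau}\Big).$$

By (10) and (28),

$$\Big|\int\bar\psi\,dP_T-\int S_{T-t_*}\bar\psi\,dP_{t_*}\Big|\le CL\sqrt s.$$

Replacing $P_T$ and $P_{t_*}$ by their proximal points costs at most $CsL$. By (18), replacing $\bar\psi$ by $\psi$ in both terms then costs at most $4L\tau$. Finally, replacing $\gamma_T$ by $P_T$ and $\gamma_{t_*}$ by $g$ costs at most $CsL$. Taking the supremum over $\psi\in\Gamma_1$ proves (b). ∎

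**Remark 2 (The three regimes).** Taking $\nu=Q$ in (16) and using (7) gives $W_2(g,Q)\le L$, so $|Lt_*-W_2(P_0,Q)|\le L$. Taking $\nu=Q$ in Lemma 4 gives $W_1(P_0,Q)\ge Lt_*-C\log L$. Theorem 3 and the speed limit therefore imply

$$\Big|W_1(P_t,Q)-\big(W_2(P_0,Q)-Lt\big)_+\Big|\le CL\qquad\text{for all }t\ge0.$$

Now fix $\beta$ and $\sigma$, and let $W_2(P_0,Q)\asymp\sqrt d$. Up to errors $o(\sqrt d)$, the flow behaves as follows.

- If $3\le L\ll\sqrt d$, the distance to the target decreases linearly until it vanishes.
- If $L\asymp\sqrt d$, the flow performs one implicit step, possibly of length zero, and then follows the FP flow.
- If $L\gg\sqrt d$, it follows the FP flow throughout, by Theorem 2.

**Remark 3 (Scope and further questions).** Our results concern the continuous-time KL flow with exact discriminators and a smooth target. They neither use nor establish uniqueness of solutions. The rate in Theorem 2 is optimal, but we do not expect the logarithmic rates in Theorem 3 to be. For $\alpha$-divergences the limiting equation is nonlinear, so the duality formula (10) would need a replacement.

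## References

1. H. Gu, P. Birmpa, Y. Pantazis, L. Rey-Bellet, M. A. Katsoulakis. Lipschitz-regularized gradient flows and generative particle algorithms for high-dimensional scarce data. arXiv:2210.17230.
2. P. Dupuis, Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM Control Optim. Calc. Var.* 28, 2022.
3. J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *J. Mach. Learn. Res.* 23, 2022.
4. R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
5. Z. Chen, H. Gu, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Robust generative learning with Lipschitz-regularized $\alpha$-divergences allows minimal assumptions on target distributions. arXiv:2405.13962.
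6. H. Gu, M. A. Katsoulakis, L. Rey-Bellet, B. J. Zhang. Combining Wasserstein-1 and Wasserstein-2 proximals: robust manifold learning via well-posed generative flows. arXiv:2407.11901.
7. T. Milne, É. Bilocq, A. Nachman. A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications. arXiv:2211.00820.
8. Z. Malik, Y.-J. Huang. A differential equation approach for Wasserstein GANs and beyond. arXiv:2405.16351.
9. V. Caselles. Convergence of the "relativistic" heat equation to the heat equation as $c\to\infty$. *Publ. Mat.* 51, 2007.
10. H. Leclerc, Q. Mérigot, F. Santambrogio, F. Stra. Lagrangian discretization of crowd motion and linear diffusion. *SIAM J. Numer. Anal.* 58, 2020.
11. H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.* 22, 1991.
12. J. A. Carrillo, M. G. Delgadino, L. Desvillettes, J. Wu. The Landau equation as a gradient flow. *Anal. PDE* 17, 2024.
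13. M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.
14. S. Chewi, M. A. Erdogdu, M. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.
15. K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24, 1996.
16. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.
17. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## Supplementary Materials

### SM1 Proof of Theorem 1

**A one-sided expansion.** Let $(X,Y)$ be an optimal pair for $P$, and let the random vector $Z$ be an integrable Borel function of $(X,Y)$. We claim that, as $\epsilon\to0$ with either sign,

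$$D(\operatorname{Law}(X+\epsilon Z))\le D(P)+\epsilon\,\mathbb E[a\cdot Z]+o(|\epsilon|).\tag{29}$$

For $\xi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, use the law of $Y+\epsilon\xi(Y)$ as a competitor in (1). By a change of variables and (8), its relative entropy is

$$F(\gamma)+\epsilon\,\mathbb E[a\cdot\xi(Y)]+o(|\epsilon|).$$

Put $Z'=Z-\xi(Y)$. By (4) and dominated convergence,

$$L\,\mathbb E|X-Y+\epsilon Z'|=Lw+\epsilon\,\mathbb E[a\cdot Z'\,\mathbf 1_{X\ne Y}]+L|\epsilon|\,\mathbb E[|Z'|\mathbf 1_{X=Y}]+o(|\epsilon|).$$

Adding the two expansions gives (29), with an extra term of at most $2L|\epsilon|\,\mathbb E[|Z'|\mathbf 1_{X=Y}]$. On $\{X=Y\}$, the vector $Z$ is a function of $Y$. We can therefore choose $\xi$ to make this expectation arbitrarily small, which proves (29).

**The chain rule.** Let a narrowly continuous curve $P_t$ solve the continuity equation with $\int_0^T\!\int|v_t|^2dP_t\,dt<\infty$ for every $T$. By the superposition principle [16, Theorem 8.2.1], it is the law of a process satisfying $\dot X_t=v_t(X_t)$.

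The maps $t\mapsto X_t\in L^2$ and $t\mapsto D(P_t)$ are locally absolutely continuous, so both are differentiable at almost every $t$. At such a time, apply (29) with $Z=v_t(X)$ and both signs of $\epsilon$. For every optimal pair, this gives

$$\frac d{dt}D(P_t)=\mathbb E[a\cdot v_t(X)].\tag{30}$$

For a solution of (2), this is (5).

**Lower semicontinuity of $I$.** Let $\gamma'$ be the proximal point of $P'$. By (3),

$$D_{\rm KL}(\gamma'\|\gamma)\le L\,W_1(P,\gamma')+F(\gamma')-D(P)\le2L\,W_1(P,P').$$

Thus $P\mapsto e^{\phi/2}$ is continuous from $W_1$ to $L^2(Q)$. It follows that $I=4\int|\nabla e^{\phi/2}|^2dQ$ is lower semicontinuous for $W_1$.

Taking $Z=-a$ in (29) shows that the $W_2$ slope of $D$ is at least $\sqrt I$. The same bound therefore holds for its lower semicontinuous relaxation.

**Existence.** The functional $D$ is nonnegative and $W_1$-continuous. The metric $W_2$ is lower semicontinuous for $W_1$, and closed $W_2$-balls are $W_1$-compact. Under these conditions, minimizing movements yield a locally absolutely continuous curve in $(\mathcal P_2,W_2)$ that satisfies the energy inequality with the relaxed slope [16, Proposition 2.2.3 and Section 3.4].

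Let $v_t$ be its minimal velocity field [16, Theorem 8.3.1]. Then, for every $T$,

$$D(P_T)+\frac12\int_0^T\Big(\int|v_t|^2dP_t+I_t\Big)dt\le D(P_0).$$

On the other hand, (30) gives

$$\frac d{dt}D(P_t)+\frac12\int|v_t|^2dP_t+\frac12I_t=\frac12\mathbb E|v_t(X)+a|^2\ge0.$$

Hence $v_t(X)=-a$ for almost every $t$, and the curve is a solution. ∎

### SM2 Proof of Lemma 1

By approximation, it suffices to treat smooth $\psi\in\Gamma_1$. Let $t\le1/\beta$. Summing the second inequality of (6) over the components of a bounded vector field $\xi$ gives

$$\|\nabla S_t\xi\|_{\rm HS}\le2t^{-1/2}\sup|\xi|.$$

The bounded field $u_t=\nabla S_t\psi$ solves $\partial_tu=\mathcal Au-(\nabla^2V)u$. By Duhamel's formula,

$$u_t=S_t\nabla\psi-\int_0^tS_{t-r}\big((\nabla^2V)u_r\big)\,dr.$$

Since $|u_r|\le e$ for $r\le1/\beta$, we obtain

$$\|\nabla^2S_t\psi\|_{\rm HS}\le2t^{-1/2}+4e\beta t^{1/2}\le13\,t^{-1/2}.$$

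This proves the lemma for $t\le1/\beta$, where $e^{-\lambda t}\ge e^{-1}$. For $t>1/\beta$, apply the same estimate at time $1/\beta$ to $S_{t-1/\beta}\psi$, whose Lipschitz constant is at most $e^{1-\lambda t}$. ∎
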